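\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\gradF}{\nabla_{\mathcal W}\mathcal{F}}

\title{Relative Energy Method for the Action Bound\\ of Wasserstein Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein gradient flow can be approximated by training a transport map to have small action. Liu and Zhou justified this method by proving that the action loss bounds the Kullback--Leibler (KL) error, uniformly on a finite time interval, for linear, porous medium and fast diffusion with confinement and interaction. We give a simpler proof. We differentiate the relative internal energy of the exact solution with respect to the generated density, in place of the KL divergence. The diffusion then contributes an exact square, and by homogeneity the remainder is the relative energy density times a multiple of the divergence of the generated velocity. One computation covers every diffusion exponent. It needs no coercivity lemma, no Pinsker inequality and no bound on the score. We also give a short proof of Liu and Zhou's geometric reformulation of the action, without their chain-rule hypothesis and without passing to arc length.
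\end{abstract}

\section{Introduction}

Diffusion, confinement and pairwise interaction are described together by the free energy
\begin{equation}\label{eq:energy}
\cF(\rho)=\int_\Omega\bigl[\beta^{-1}U_m(\rho)+V\rho\bigr]\dd x+\frac12\int_\Omega (W*\rho)\,\rho\dd x
\end{equation}
of a probability density $\rho$. Here $\beta>0$, $U_1(\rho)=\rho\log\rho$, and $U_m(\rho)=\rho^m/(m-1)$ for the other exponents $m>0$. The diffusion in the Wasserstein gradient flow (WGF) of $\cF$ is linear if $m=1$, of porous medium type if $m>1$, and fast if $m<1$.

Liu and Zhou \cite{LZ} compute the WGF $\widehat p_t$ by minimizing a Lagrangian form $J[\Phi]$ of the Dawson--G\"artner action \cite{DG} over flow maps $\Phi$. Their main estimate \cite[Theorem 1]{LZ} states that the density $p_t$ generated by $\Phi$ satisfies
\[
\sup_{t\in[0,T]}\KL(p_t\|\widehat p_t)\le \alpha e^{\gamma T}J[\Phi].
\]
Their proof differentiates the left-hand side in time. This pairs $\nabla\log(p/\widehat p)$ with $\nabla(U_m'(p)-U_m'(\widehat p))$, and for $m\ne1$ the product has no sign. To repair this they prove a coercivity lemma, which assumes a bound on the score $\nabla\log p$, and a reverse comparison between the $L^2$ distance and the KL divergence. They then use Pinsker's inequality and tune two Young parameters according to whether $m<1$, $m=1$ or $m>1$.

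We avoid the unsigned product by making two choices. First, we measure the error by the \textbf{relative internal energy}, for which the two gradients being paired are the same. Second, we take the \textbf{generated density as the reference state}, reversing the order of the arguments in the KL divergence. The relative energy method needs a bound on the divergence of the reference velocity, and for the generated velocity this bound is already a hypothesis of the theorem.

\medskip
\noindent\textbf{Main contributions.}
\begin{enumerate}
\item \textbf{One proof of the KL bound for all exponents.}
We prove \cite[Theorem 1]{LZ} for every $m>0$, using only five of its six hypotheses (Theorem~\ref{thm:KL}). The proof consists of Taylor's formula, one identity, one completed square and Gronwall's inequality.

\item \textbf{A direct proof of the geometric reformulation.}
The other continuous-time result of that paper, \cite[Theorem 3]{LZ}, eliminates the time horizon from the action. We derive it from a single formula for the cost of a time change (Theorem~\ref{thm:geo}). Its two auxiliary lemmas and its regularity assumption are not needed.
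\end{enumerate}
The three results of \cite{LZ} on discretization are not considered here.

\medskip
\noindent\textbf{Related work.}

\textbf{KL Estimates for Velocity Matching.}
For linear diffusion, bounds of this kind were obtained by Boffi and Vanden-Eijnden \cite{BV} and, with interaction, by Shen and Wang \cite{SW}. Li and Liu \cite[Theorem 3.5 and Remark 3.7]{LL} also treat $m=1$, and note that the porous medium case calls for a suitable discrepancy and a separate analysis. These proofs all differentiate the KL divergence. The only earlier proof we know of the bound for $m\neq1$ is that of \cite{LZ}.

\textbf{Relative Energy.}
The method goes back to Dafermos \cite{Da} and DiPerna \cite{Di}. Our Lemma~\ref{lem:id} is the power-law case of an identity of Giesselmann, Lattanzio and Tzavaras \cite{GLT}. Lattanzio and Tzavaras \cite[(2.12) and (2.29)]{LT} used it to compare two exact gradient flows, and the dissipative square appears there. We prove the case we need in a few lines. Taking the approximate solution as the reference state is a known device in a posteriori error analysis for conservation laws \cite{GMP}. Our contribution is the observation that these two ideas give the KL bound under the hypotheses of \cite{LZ}.

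\textbf{Geometric Minimum Action.}
The geometric action, and its derivation by matching the speed of a path to the size of the drift, are taken from Heymann and Vanden-Eijnden \cite{HV}. Our time change is that of \cite{LZ} with one extra term.

\medskip
Section~\ref{sec:bg} fixes notation. Sections~\ref{sec:time} and~\ref{sec:geo} state the results in physical time and in geometric form, and Section~\ref{sec:end} summarizes them. Complete proofs are in Appendix~\ref{app}.

\section{Background and Preliminaries}\label{sec:bg}

\subsection{Gradient Flow and Action}

Write $U=\beta^{-1}U_m$. The WGF of \eqref{eq:energy} starting from $\rho_0$ is
\begin{equation}\label{eq:WGF}
\partial_t\widehat p+\nabla\cdot(\widehat p\,\cV[\widehat p])=0,\qquad \widehat p_0=\rho_0,\qquad
\cV[\rho]:=-\nabla\bigl(U'(\rho)+V+W*\rho\bigr).
\end{equation}
Tangent vectors at $\rho$ carry the Hilbert norm
\[
\|\zeta\|_{-1,\rho}^2=\inf\Bigl\{\int_\Omega|\mathbf u|^2\rho\dd x:\ \zeta=-\nabla\cdot(\rho\mathbf u)\Bigr\},
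\]
and the Wasserstein gradient is $\gradF(\rho)=\nabla\cdot(\rho\cV[\rho])$.

Let $AC_{\rho_a,\rho_b,T}$ be the set of curves on $[0,T]$ from $\rho_a$ to $\rho_b$ that are absolutely continuous for the $2$-Wasserstein distance. Such a curve has a tangent $\partial_tp_t$ for almost every $t$. Its norm $\|\partial_tp_t\|_{-1,p_t}$ is the metric speed, and is therefore integrable \cite[Theorem 8.3.1]{AGS}. The action of the curve is
\begin{equation}\label{eq:action}
S_T[p]=\frac12\int_0^T\bigl\|\partial_tp_t+\gradF(p_t)\bigr\|_{-1,p_t}^2\dd t .
\end{equation}
As in \cite{LZ}, an action is $+\infty$ unless its integral is defined and converges. In particular, $\gradF$ exists and has finite norm almost everywhere along a curve of finite action. The same convention applies to the geometric action \eqref{eq:geo}.

\subsection{Relative Internal Energy}

For $r,s>0$ put $H(r|s)=U(r)-U(s)-U'(s)(r-s)$. For every $m>0$, including $m=1$, we have $U''(s)=\frac m\beta s^{m-2}$. Taylor's formula gives
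\begin{equation}\label{eq:taylor}
H(r|s)=\frac m\beta\,(r-s)^2\int_0^1(1-\theta)\bigl(s+\theta(r-s)\bigr)^{m-2}\dd\theta .
\end{equation}
Thus $H$ is nonnegative and homogeneous of degree $m$ in $(r,s)$. By Euler's identity and the definition,
\begin{equation}\label{eq:euler}
r\,\partial_rH+s\,\partial_sH=mH,\qquad \partial_rH=U'(r)-U'(s).
\end{equation}

\section{The KL Bound for the Physical-Time Path Loss}\label{sec:time}

Let $\Phi$ be the flow of a velocity field $\f_t$, so that $\partial_t\Phi(t,z)=\f_t(\Phi(t,z))$ and $\Phi(0,z)=z$. The generated density $p_t=\Phi(t,\cdot)_\#\rho_0$ and the path loss satisfy
\begin{equation}\label{eq:loss}
\partial_tp+\nabla\cdot(p\f)=0,\qquad
J[\Phi]=\frac12\int_0^T\!\!\int_\Omega\bigl|\f_t-\cV[p_t]\bigr|^2p_t\dd x\dd t .
\end{equation}
The hypotheses are listed as Assumption~\ref{ass} in Appendix~\ref{app:KL}. Apart from smoothness and boundary conditions, they say that $\rho_0$ and $\widehat p$ are bounded above and away from zero, and that $\nabla\cdot\f$ and $\nabla W$ are bounded.

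\begin{theorem}[KL bound]\label{thm:KL}
Let $m>0$ and let Assumption~\ref{ass} hold. There are $\alpha,\gamma>0$, depending only on $m$, $\beta$, $T$ and the constants in that assumption, such that
\begin{equation}\label{eq:main}
\sup_{t\in[0,T]}\KL(p_t\|\widehat p_t)\le\alpha e^{\gamma T}J[\Phi].
\end{equation}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:KL}, with the explicit constants \eqref{eq:const}.
\end{proof}

\begin{remark}
For $m\ne1$ the constants of \cite{LZ} involve a bound on $\nabla\log p$. Ours involve the bound on $\nabla\cdot\f$, which is also assumed there. We do not claim that one pair of constants is always smaller than the other.
\end{remark}

Exchanging the two densities in the same computation gives a complement, which is not needed for Theorem~\ref{thm:KL}.

\begin{proposition}[Constants independent of the flow map]\label{prop}
Let $m\ge1$, let Assumption~\ref{ass} hold, and suppose that $(1-m)\nabla\cdot\cV[\widehat p_t]\le\Lambda$ on $[0,T]\times\Omega$ for some $\Lambda\ge0$. Then \eqref{eq:main} holds with
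$\alpha=\beta(C_T^*)^{m-1}$ and $\gamma=\alpha C_W^2+\Lambda$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:prop}.
\end{proof}

For $m=1$ one can always take $\Lambda=0$. The argument is then the usual KL computation \cite{BV,SW}, and it returns the values $\alpha=\beta$ and $\gamma=\beta C_W^2$ found in \cite{LZ}.

\section{The Geometric Action for a Free Time Horizon}\label{sec:geo}

For a curve $(p_\tau)_{0\le\tau\le1}$ put
\[
a(\tau)=\|\partial_\tau p_\tau\|_{-1,p_\tau},\qquad
b(\tau)=\|\gradF(p_\tau)\|_{-1,p_\tau},\qquad
c(\tau)=\langle\gradF(p_\tau),\partial_\tau p_\tau\rangle_{-1,p_\tau}.
\]
Its geometric action is
\begin{equation}\label{eq:geo}
\widehat S[p]=\int_0^1(ab+c)\dd\tau .
\end{equation}
The integrand is nonnegative by the Cauchy--Schwarz inequality.

\begin{theorem}[Geometric reformulation]\label{thm:geo}
For any probability densities $\rho_a,\rho_b$ with finite second moments,
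\[
\inf_{T>0}\ \inf_{p\in AC_{\rho_a,\rho_b,T}}S_T[p]=\inf_{p\in AC_{\rho_a,\rho_b,1}}\widehat S[p].
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:geo}.
\end{proof}

\begin{remark}
In \cite{LZ} a chain rule for $\cF$ is assumed along every absolutely continuous curve, and two lemmas deduce that the terms of each action are separately integrable. We only split an integrand into nonnegative parts, so this question does not arise. The gradient structure is not used either: the proof applies to any measurable tangent field in place of $\gradF$.
\end{remark}

\section{Conclusion}\label{sec:end}

When the error is measured by the relative internal energy about the generated density, the action bound is no harder for nonlinear diffusion than for linear diffusion. The KL divergence enters only through $\log x\le x-1$. The geometric form of the action also follows from a completed square, together with one explicit time change.

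\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{BV} N. M. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker--Planck equation. \emph{Mach. Learn.: Sci. Technol.} 4:035012, 2023.

\bibitem{Da} C. M. Dafermos. The second law of thermodynamics and stability. \emph{Arch. Ration. Mech. Anal.} 70:167--179, 1979.

\bibitem{DG} D. A. Dawson and J. G\"artner. Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. \emph{Stochastics} 20:247--308, 1987.

\bibitem{Di} R. J. DiPerna. Uniqueness of solutions to hyperbolic conservation laws. \emph{Indiana Univ. Math. J.} 28:137--188, 1979.

\bibitem{GLT} J. Giesselmann, C. Lattanzio and A. E. Tzavaras. Relative energy for the Korteweg theory and related Hamiltonian flows in gas dynamics. arXiv:1510.00801, 2015.

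\bibitem{GMP} J. Giesselmann, C. Makridakis and T. Pryer. A posteriori analysis of discontinuous Galerkin schemes for systems of hyperbolic conservation laws. arXiv:1405.7616, 2014.

\bibitem{HV} M. Heymann and E. Vanden-Eijnden. The geometric minimum action method: a least action principle on the space of curves. \emph{Comm. Pure Appl. Math.} 61:1052--1117, 2008.

\bibitem{LT} C. Lattanzio and A. E. Tzavaras. From gas dynamics with large friction to gradient flows describing diffusion theories. arXiv:1601.05966, 2016.

\bibitem{LL} Q. Li and H. Liu. Variational neural transport for aggregation-diffusion equations. arXiv:2610.12745, 2026.

\bibitem{LZ} C. Liu and X. Zhou. Generative path-finding method for Wasserstein gradient flow. arXiv:2604.11519, 2026.

\bibitem{SW} Z. Shen and Z. Wang. Entropy-dissipation informed neural network for McKean--Vlasov type PDEs. arXiv:2303.11205, 2023.

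\end{thebibliography}

\appendix
\numberwithin{equation}{subsection}
\section{Proofs in Sections \ref{sec:time} and \ref{sec:geo}}\label{app}

\subsection{Proof of Theorem \ref{thm:KL}}\label{app:KL}

\begin{assumption}\label{ass}
The following hold for $t\in[0,T]$.
\begin{enumerate}
\item $\Omega$ is a torus, or a bounded domain with no-flux boundary conditions.
\item $\rho_0\in C^2$ and $C_0^{-1}\le\rho_0\le C_0$.
\item $\widehat p_t\in C^3$ and $(C_T^*)^{-1}\le\widehat p_t\le C_T^*$.
\item $\f$ is $C^2$ in $x$ and $C^1$ in $t$, and $|\nabla\cdot\f|\le C_T$.
\item $W\in C^3(\mathbb R^d)$ and $|\nabla W(x-y)|\le C_W$ for $x,y\in\Omega$, where $C_W>0$.
\end{enumerate}
\end{assumption}

These are items 1--5 of \cite[Assumption 1]{LZ}, with the bound on $\nabla W$ written at the points where both proofs use it. We omit item 6, which bounds $p$ and its score. As in \cite{LZ}, the equations hold classically, and no-flux means that $\f$ and $\cV[\widehat p]$ are tangent to $\partial\Omega$. In this subsection and the next, unmarked integrals are over $\Omega$.

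\begin{lemma}\label{lem:id}
Let $r,s>0$ be classical solutions of $\partial_tr+\nabla\cdot(r\mathbf u)=0$ and $\partial_ts+\nabla\cdot(s\mathbf w)=0$, with periodic or no-flux boundary conditions. Then
\[
\frac{\mathrm d}{\mathrm dt}\int H(r|s)
=\int r\,(\mathbf u-\mathbf w)\cdot\nabla\bigl(U'(r)-U'(s)\bigr)+(1-m)\int H(r|s)\,\nabla\cdot\mathbf w .
\]
\end{lemma}

\begin{proof}
With $D=\partial_t+\mathbf w\cdot\nabla$, the two equations read
\[
Dr=-r\,\nabla\cdot\mathbf w-\nabla\cdot\bigl(r(\mathbf u-\mathbf w)\bigr),\qquad Ds=-s\,\nabla\cdot\mathbf w .
\]
For $H=H(r|s)$, the chain rule and \eqref{eq:euler} give
\[
\partial_tH+\nabla\cdot(H\mathbf w)=DH+H\,\nabla\cdot\mathbf w
=(1-m)H\,\nabla\cdot\mathbf w-\bigl(U'(r)-U'(s)\bigr)\nabla\cdot\bigl(r(\mathbf u-\mathbf w)\bigr).
\]
Integrate over $\Omega$ and integrate the last term by parts. The boundary terms vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
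Write $q=\widehat p$ and $E(t)=\int H(q_t|p_t)$, so that $E(0)=0$. Along a trajectory of $\f$, the derivative of $\log p$ is $-\nabla\cdot\f$. Hence
\[
M^{-1}\le p,q\le M,\qquad M:=\max\{C_T^*,\,C_0e^{C_TT}\}.
\]

\textbf{Step 1. The relative energy controls the error.}
By \eqref{eq:taylor}, $H(q|p)\ge\frac m{2\beta}M^{-|m-2|}(p-q)^2$. Therefore
\begin{equation}\label{eq:compare}
\max\bigl\{\KL(p\|q),\ \|p-q\|_{L^1}^2\bigr\}\le\int\frac{(p-q)^2}{q}\le AE,
\qquad A:=\frac{2\beta}{m}M^{1+|m-2|}.
\end{equation}
For the first inequality, use $\int p\log(p/q)\le\int p\,(p/q-1)=\int(p-q)^2/q$ for the KL divergence, and Cauchy--Schwarz with $\int q=1$ for the $L^1$ norm.

\textbf{Step 2. The loss controls the relative energy.}
Put
\[
\xi=U'(q)-U'(p),\qquad \mathbf e=\f-\cV[p],\qquad \mathbf g=\mathbf e+\nabla W*(q-p).
\]
By \eqref{eq:WGF} and the bound on $\nabla W$,
\begin{equation}\label{eq:g}
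\cV[q]-\f=-\nabla\xi-\mathbf g,\qquad
\tfrac14|\mathbf g|^2\le\tfrac12|\mathbf e|^2+\tfrac12C_W^2\|p-q\|_{L^1}^2 .
\end{equation}
Apply Lemma~\ref{lem:id} with $(r,\mathbf u)=(q,\cV[q])$ and $(s,\mathbf w)=(p,\f)$, and complete the square:
\begin{align*}
E'&=-\int q\,\bigl(|\nabla\xi|^2+\mathbf g\cdot\nabla\xi\bigr)+(1-m)\int H(q|p)\,\nabla\cdot\f\\
&\le\frac14\int q\,|\mathbf g|^2+|m-1|C_TE\\
&\le\frac{M^2}2\int p\,|\mathbf e|^2+\Bigl(\frac{AC_W^2}2+|m-1|C_T\Bigr)E .
\end{align*}
The last line uses \eqref{eq:g}, \eqref{eq:compare} and $q\le M^2p$. Set
\begin{equation}\label{eq:const}
\alpha=AM^2,\qquad\gamma=\tfrac12AC_W^2+|m-1|C_T .
\end{equation}
Gronwall's inequality and \eqref{eq:loss} give $E(t)\le M^2e^{\gamma T}J[\Phi]$ for $t\le T$. Now \eqref{eq:main} follows from \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
Keep the notation $q,\xi,\mathbf e,\mathbf g$, take $\alpha$ and $\gamma$ as in the proposition, and put $E^*=\int H(p|q)$ and $h=p/q$. For $m>1$, the inequality $h^{m-1}-1\ge(m-1)\log h$ gives
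\[
\beta H(p|q)=q^m\Bigl(\frac{h^m-h}{m-1}-h+1\Bigr)\ge q^m\,(h\log h-h+1).
\]
For $m=1$ the two outer expressions are equal. The function $q\,(h\log h-h+1)$ is nonnegative with integral $\KL(p\|q)$, and $q^{m-1}\ge(C_T^*)^{1-m}$. Hence $\KL(p\|q)\le\alpha E^*$.

Apply Lemma~\ref{lem:id} with $(r,\mathbf u)=(p,\f)$ and $(s,\mathbf w)=(q,\cV[q])$. By \eqref{eq:g} and Pinsker's inequality $\|p-q\|_{L^1}^2\le2\KL(p\|q)$,
\[
(E^*)'\le-\int p\,\bigl(|\nabla\xi|^2+\mathbf g\cdot\nabla\xi\bigr)+\Lambda E^*
\le\frac14\int p\,|\mathbf g|^2+\Lambda E^*
\le\frac12\int p\,|\mathbf e|^2+\gamma E^* .
\]
Gronwall's inequality gives $E^*(t)\le e^{\gamma T}J[\Phi]$, and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geo}}\label{app:geo}

\begin{proof}
\textbf{Step 1. The cost of a time change.}
Let $p\in AC_{\rho_a,\rho_b,1}$ have $b<\infty$ almost everywhere, and let $\nu$ be integrable and almost everywhere positive on $[0,1]$. Put $T=\int_0^1\nu$. The map $\tau\mapsto\int_0^\tau\nu$ is an increasing homeomorphism onto $[0,T]$. It carries the measure $\nu\dd\tau$ to Lebesgue measure, as one checks on intervals. Its inverse $\sigma$ therefore satisfies $\sigma(t)=\int_0^t\nu(\sigma(s))^{-1}\dd s$, and preimages of null sets under $\sigma$ are null.

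So $\sigma$ is increasing and absolutely continuous, the curve $p^\nu_t:=p_{\sigma(t)}$ lies in $AC_{\rho_a,\rho_b,T}$, and $\partial_tp^\nu=(\nu^{-1}\partial_\tau p)\circ\sigma$ almost everywhere. Changing variables in \eqref{eq:action} gives
\begin{equation}\label{eq:defect}
S_T[p^\nu]=\int_0^1\Bigl(\frac{a^2}{2\nu}+\frac{\nu b^2}2+c\Bigr)\dd\tau
=\widehat S[p]+\int_0^1\frac{(a-\nu b)^2}{2\nu}\dd\tau .
\end{equation}
This holds in $[0,\infty]$, because $ab+c$ and the last integrand are both nonnegative.

\textbf{Step 2. The two inequalities.}
Every curve of finite action on $[0,T]$ has the form $p^\nu$ with $\nu\equiv T$. Hence \eqref{eq:defect} gives $\inf_T\inf S_T\ge\inf\widehat S$.

Conversely, let $\widehat S[p]<\infty$ and $\varepsilon>0$, and choose
\[
\nu=\frac a{b+\varepsilon}+\frac\varepsilon{1+b^2}.
\]
This choice is admissible, since $0<\nu\le a/\varepsilon+\varepsilon$ almost everywhere and $a$ is integrable. Moreover $a^2/\nu\le a(b+\varepsilon)$ and $\nu b^2\le ab+\varepsilon$, so
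\[
\frac{(a-\nu b)^2}{\nu}=\frac{a^2}\nu+\nu b^2-2ab\le\varepsilon(a+1).
\]
By \eqref{eq:defect}, $S_T[p^\nu]\le\widehat S[p]+\frac\varepsilon2\bigl(1+\int_0^1a\dd\tau\bigr)$. Letting $\varepsilon\downarrow0$ and taking the infimum over $p$ gives $\inf_T\inf S_T\le\inf\widehat S$.
\end{proof}

\end{document}
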